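# The price of unknown margins in differential network estimation: sharp sample sizes for continuous, binary and mixed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Gaussian graphical models on $p$ nodes differ in $s$ entries of their precision matrices. Each variable is seen through an unknown monotone map, which may depend on the group and may be binary. We determine, up to constants, the pairs of sample sizes for which the difference can be recovered, subject to a side condition when $s$ grows. For bounded $s$ and signals of constant size, order $\log p$ Gaussian observations per group suffice. With unknown margins, order $d\log(1+\sqrt{p\log p}/d)$ observations are necessary and sufficient, where $d$ bounds the degrees of the changed nodes. For hubs this is $\sqrt{p\log p}$, an order that a linear program attains. Ranks can therefore cost exponentially many more samples than Gaussian data, while dichotomization costs only a further constant factor. Part A states the results and Part B proves them.

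## Part A: Theoretical analysis

Zhao et al. (2014) showed that a sparse difference of two Gaussian precision matrices can be estimated even when neither matrix is sparse. He et al. (2018) carried the method over to latent Gaussian copula models. They concluded that the copula estimator can safely replace the Gaussian one, even for Gaussian data, and that hub nodes do no harm. For a single graph, such a replacement principle is well established (Liu et al., 2012; Xue and Zou, 2012). We show that for two graphs it fails, whatever the estimator, and we find the size of the loss.

We write $|\cdot|_q$ for elementwise norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. A *position* is a pair $(j,l)$ with $j\le l$. For a set $\mathcal S$ of positions, $Q_{\mathcal S}$ is the vector of the corresponding entries of $Q$, and $W(\mathcal S)$ is the set of nodes involved. For group sizes $n_1,n_2$, put
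$$n=\min(n_1,n_2),\qquad N=\max(n_1,n_2),\qquad \lambda=\sqrt{\log p/n}.$$
Constants $c,C,c_0,c_1,C_1,\dots$ depend only on the numbers $K$ and $\eta$ of Section 2.

### 1 Identifiability for the latent Gaussian copula model

Group $g\in\{1,2\}$ supplies $n_g$ independent copies of
$$X^g=\big(f_{g1}(Z^g_1),\dots,f_{gp}(Z^g_p)\big),\qquad Z^g\sim N(0,\Sigma_g),$$
where the $f_{gj}$ are unknown nondecreasing functions. This covers continuous, binary, ordinal and mixed data. With $\Omega_g=\Sigma_g^{-1}$, the differential network is
$$\Delta_0=\Omega_2-\Omega_1 .$$
A rescaling common to both groups preserves the signs of $\Delta_0$, so we take $\Sigma_1$ to have unit diagonal. Let $a_j=(\Sigma_2)_{jj}^{1/2}$ and $A=\operatorname{diag}(a_j)$. The data identify only the correlation matrices $R_1=\Sigma_1$ and $R_2=A^{-1}\Sigma_2A^{-1}$.

Xu and Gu (2016), He et al. (2018) and Nikahd and Motahari (2024) normalize both groups, so their theorems concern $R_2^{-1}-R_1^{-1}$. That matrix can be very different from $\Delta_0$.

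**Example 1.1.** Let $H_1,H_2$ be correlated standard normal variables. Let $Y_l=\beta H_1+e_l$ for $l\le d$, with $\beta\ne0$ and independent standard normal noise. In group 2, multiply $H_1$ by $a>1$ before generating the $Y_l$.

The only nonzero positions of $\Delta_0$ are $(H_1,H_1)$ and $(H_1,H_2)$. But $R_2^{-1}-R_1^{-1}$ vanishes at $(H_1,H_2)$, and at every $(H_1,Y_l)$ it equals $\beta\sqrt{1+\beta^2}-a\beta\sqrt{1+a^2\beta^2}\neq0$. It misses the one changed edge and reports all $d$ unchanged edges.

The lost scales can nevertheless be determined from the unchanged edges, provided there are enough of them.

**Proposition 1.2.** Fix $\Omega_1$ and $s\ge1$. Consider the symmetric matrices $\Delta_0$ that have at most $s$ nonzero positions and satisfy $\Omega_1+\Delta_0\succ0$. The map $\Delta_0\mapsto R_2$ is one-to-one on this set if and only if every node has at least $2s$ neighbors in the graph of $\Omega_1$.

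### 2 Theoretical properties for continuous, binary and mixed data

We use four conditions. Condition (**A1**) takes the place of mutual incoherence. Condition (**A2**) is automatic for continuous variables and bounds the thresholds of binary ones. Condition (**A3**) counts diagonal entries, as Zhao et al. (2014) and He et al. (2018) do. Condition (**A4**) is a quantitative form of the degree requirement in Proposition 1.2, imposed only at changed nodes.

(**A1**) The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/K,K]$, where $K>1$.

(**A2**) For each $g,j$, some cut $t$ satisfies $\eta\le P(X^g_j>t)\le1-\eta$, where $0<\eta\le1/2$.

(**A3**) The set $\mathcal S_0$ of nonzero positions of $\Delta_0$ has at most $s$ elements. We write $T=W(\mathcal S_0)$.

(**A4**) Each $j\in T$ has at most $d$ neighbors in the graph of $\Omega_1$, and $|(\Omega_1)_{W^c,j}|_2\ge\rho$ whenever $j\in W$ and $|W|\le4s$. Here $0<\rho\le1$ and $1\le d\le p$.

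Taking $d=p$ allows completely dense networks. For $L\ge1$ and $C>0$, let $\mathcal N_C(L)$ be the set of pairs $(n_1,n_2)$ such that
$$n\rho^2\ge CL\qquad\text{and}\qquad N\rho^2\ge C\,d\log\Big(1+\frac{pL}{d\,n\rho^2}\Big).\tag{2.1}$$

**The estimators.** Put $k=4s$. For a correlation matrix $R$ and a set $W$ of at most $k$ nodes, define
$$P=(R_{WW})^{-1},\quad \sigma_l^2=1-R_{lW}PR_{Wl},\quad D=\operatorname{diag}(\sigma_l^{-1})_{l\notin W},\quad b=DR_{W^cW}P .$$
Write $P_g,b_g$ for these matrices in group $g$, and $b_{gj}$ for column $j$ of $b_g$. Lemma B.1 shows that if $W\supseteq T$, then
$$(\Delta_0)_{jl}=\frac{(P_2)_{jl}}{a_ja_l}-(P_1)_{jl},\qquad b_{2j}=a_jb_{1j}\qquad(j,l\in W).\tag{2.2}$$
So $a_j$ is the ratio of two long, proportional vectors. We estimate it with a split-sample instrument, in the sense of Angrist and Krueger (1995). Any quantity left undefined below is set to zero.

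*Step 1: correlations.* Split each group into 13 nearly equal batches. Use the first batch to choose the most balanced cut for each variable, and replace the variable by the indicator $I_j$ of exceeding that cut. Then $I_j$ indicates that the standardized latent variable exceeds some threshold $\Lambda_j$.

Let $\pi_j=EI_j$, $\pi_{jl}=EI_jI_l$ and $\gamma=\operatorname{Cov}(I)$, and let $\phi_2$ be the standard bivariate normal density. The identity of Plackett (1954) reads $\gamma_{jl}=\int_0^{R_{jl}}\phi_2(\Lambda_j,\Lambda_l;t)\,dt$. Hence, for $j\neq l$,
$$R_{jl}=h_{jl}\gamma_{jl},\qquad 1/h_{jl}=\int_0^1\phi_2(\Lambda_j,\Lambda_l;tR_{jl})\,dt .$$
The map $(\Lambda_j,\Lambda_l,R_{jl})\mapsto(\pi_j,\pi_l,\pi_{jl})$ is injective and has a nonsingular triangular Jacobian. So $h_{jl}=h(\pi_j,\pi_l,\pi_{jl})$ for a smooth function $h$ on an open set.

From one batch, compute $\widehat h$ by plugging in frequencies. From another, compute $\widehat\gamma$ as the average of $yy^\top$, where $y=(I-I')/\sqrt2$ runs over disjoint pairs of observations. Put $\widehat R=\widehat h\circ\widehat\gamma$ off the diagonal and $\widehat R_{jj}=1$. Each group yields six such estimates, independent given the cuts.

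*Step 2: local coefficients.* Take two of these estimates, $\widetilde R$ and $\widehat R$. Compute $\widetilde P$ and $\widetilde D$ from $\widetilde R$, and set $\widehat b=\widetilde D\widehat R_{W^cW}\widetilde P$. This gives $\widetilde P_g$ and $\widehat b_g$ in each group. In the larger group, form two further independent versions $\widehat b'$ and $\widehat b''$.

*Step 3: scales.* With a small constant $c_0$, put
$$m=\min\{p,\lceil dn\rho^2/L\rceil\},\qquad \kappa=\frac{c_0\rho^2}{\rho+\sqrt{m/N}} .$$
For $j\in W$, let $S$ index the $m$ entries of $\widehat b'_j$ that are largest in absolute value, or all entries if there are fewer than $m$. Let $v_j$ be the restriction of $\widehat b''_j$ to $S$, padded with zeros and scaled to unit length.

Call $j$ *trusted* if $\langle v_j,\widehat b_{1j}\rangle\ge\kappa$. In that case let $\widehat a_j$ be the ratio $\langle v_j,\widehat b_{2j}\rangle/\langle v_j,\widehat b_{1j}\rangle$, clipped to $[K^{-1/2},K^{1/2}]$. Define
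$$\widehat\Delta^W_{jl}=(\widetilde P_2)_{jl}/(\widehat a_j\widehat a_l)-(\widetilde P_1)_{jl}$$
if $j,l\in W$ are both trusted, and $\widehat\Delta^W_{jl}=0$ otherwise.

*Step 4: selection.* A *candidate* is a set of at most $s$ positions. In the spirit of Birgé (1983), we compare candidates $\mathcal S,\mathcal S'$ in pairs, always using $W=W(\mathcal S\cup\mathcal S')$.

- For sign recovery at signal level $\theta$, say that $\mathcal S$ beats $\mathcal S'$ if $\sum_{e\in\mathcal S}\{(\widehat\Delta^W_e)^2-\theta^2/4\}$ exceeds the same sum over $\mathcal S'$. Report the candidate $\widehat{\mathcal S}$ that beats all others, with the signs of $\widehat\Delta^{W(\widehat{\mathcal S})}$.
- For estimation, minimize $\max_{\mathcal S'}|(\widehat\Delta^W-\Delta)_{\mathcal S\cup\mathcal S'}|_2$ over candidates $\mathcal S$ and symmetric $\Delta$ supported on $\mathcal S$. Call the minimizer $\widehat\Delta$.

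Below, $c_1$ is a sufficiently small constant and $C_1$ is a sufficiently large one. The lower bounds concern the range
$$p\ge C_1,\qquad 2\le s\le p^{1/3},\qquad C_1s\le d\le p,\qquad \rho\le c_1.\tag{2.3}$$

Our first theorem identifies (2.1) as the region in which signs can be recovered.

**Theorem 2.1.** Let $0<\theta\le1$ and $L=\theta^{-2}\log p$. Consider the models satisfying (**A1**)–(**A4**) in which every nonzero entry of $\Delta_0$ has absolute value at least $\theta$.

(i) If $(n_1,n_2)\in\mathcal N_{C_1}(L)$ and $n\rho^2\ge C_1s^2\log p$, then Step 4 returns the support and signs of $\Delta_0$ with probability at least $1-p^{-1}$.

(ii) Assume (2.3) and $\theta\le c_1$. If $(n_1,n_2)\notin\mathcal N_{c_1}(L)$, then for every procedure there is such a model in which it misidentifies the off-diagonal support of $\Delta_0$ with probability at least $1/2$.

The same region governs estimation in the Frobenius norm.

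**Theorem 2.2.** Let $0<\varepsilon\le1$ and $L=\varepsilon^{-2}s\log p$. Consider the models satisfying (**A1**)–(**A4**).

(i) If $(n_1,n_2)\in\mathcal N_{C_1}(L)$ and $n\rho^2\ge C_1s^2\log p$, then $\|\widehat\Delta-\Delta_0\|_F\le\varepsilon$ with probability at least $1-p^{-1}$.

(ii) Assume (2.3) and $\varepsilon\le c_1$. If $(n_1,n_2)\notin\mathcal N_{c_1}(L)$, then for every estimator there is such a model in which its Frobenius error exceeds $\varepsilon$ with probability at least $1/2$.

Both lower bounds hold for any prescribed division of the variables into continuous and binary ones. They remain true if the continuous $f_{gj}$ are linear and (**A4**) holds at every node. In particular, they apply to every procedure that reduces Gaussian data to within-group ranks.

Both upper bounds rest on the following control of the local estimators.

**Theorem 2.3.** Assume (**A1**)–(**A4**), $(n_1,n_2)\in\mathcal N_{C_1}(L)$ and $n\rho^2\ge C_1s^2\log p$. Put $\zeta=\frac14\sqrt{\log p/L}$. With probability at least $1-p^{-1}$, we have $|(\widehat\Delta^T-\Delta_0)_{\mathcal S_0}|_\infty\le\zeta$, and for every candidate $\mathcal S$, with $W=W(\mathcal S\cup\mathcal S_0)$,
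$$|(\widehat\Delta^W-\Delta_0)_{\mathcal S\triangle\mathcal S_0}|_2\le\zeta\sqrt{|\mathcal S\triangle\mathcal S_0|},\qquad |(\widehat\Delta^W-\Delta_0)_{\mathcal S\cup\mathcal S_0}|_2\le\zeta\sqrt s .$$
If instead $Z^1$ and $Z^2$ are observed in common units, trust every node and let $\widehat a_j$ be the clipped ratio of the sample standard deviations. The same conclusions then need only (**A1**), (**A3**) and $n\ge C_1(L+s^2\log p)$.

For $n_1=n_2$, condition (2.1) is equivalent, up to constants, to
$$n\ \gtrsim\ \frac1{\rho^2}\Big\{L+d\log\Big(1+\frac{\sqrt{pL}}{d}\Big)\Big\}.\tag{2.4}$$
Indeed, $z=\log(1+\sqrt x)$ satisfies $\log(1+x/z)\asymp z$ for all $x>0$, and we take $x=pL/d^2$. For fixed $s,\rho,\theta$ this gives the following picture.

| Observations | Sample size per group |
|---|---|
| Gaussian, in common units, any $d$ | order $\log p$ is sufficient |
| Unknown margins, $d\le p^{0.49}$ | order $d\log p$ is necessary and sufficient |
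| Unknown margins, $d\ge\sqrt{p\log p}$ | order $\sqrt{p\log p}$ is necessary and sufficient |

The first row is in line with the Gaussian theory of Zhao et al. (2014) and Yuan et al. (2017), and with the minimax analysis of Zhao, Ma and Kolar (2024). The other rows do not contradict the bounds of He et al. (2018) for $R_2^{-1}-R_1^{-1}$. They show that those bounds cannot be transferred to the Gaussian differential network.

Confounding by group-specific latent scales is familiar in probit regression (Allison, 1999). Chen et al. (2022) also use an invariant conditional law to identify a sparse shift. The last term in (2.4) has the shape of the sparse detection boundary (Baraud, 2002; Collier et al., 2017), and our lower bound adapts the sparse priors of that literature.

**Remark 2.4.** One large cohort can pay the hub cost for both groups. If $N\rho^2\gtrsim d\log(ep/d)$, then (2.1) reduces to $n\rho^2\gtrsim L$. For $d=p$, it becomes $n\rho^2\gtrsim L$ together with $n_1n_2\rho^4\gtrsim pL$.

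**Remark 2.5.** The side condition $n\rho^2\gtrsim s^2\log p$ follows from (2.1) when $s$ is bounded, when $\theta\le1/s$ in Theorem 2.1, or when $\varepsilon^2\le1/s$ in Theorem 2.2. It also follows when $n_1=n_2$, $d=p$ and $s^4\le p/\log p$. We do not claim that it is necessary in other cases.

**Remark 2.6.** The lower bounds use the fact that diagonal entries may change, as they generally do when one coefficient or noise variance of a structural equation changes. If the diagonal were known to be unchanged, the first identity in (2.2) would already determine the scales.

### 3 Theoretical properties for a linear programming estimator

Step 4 takes time $p^{O(s)}$. We now give a single linear program with the optimal dependence on $p$ for dense networks. Condition (**L1**) is the $\ell_1$ bound of He et al. (2018), without exact sparsity. Condition (**L2**) asks for the second half of (**A4**) at every node.

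(**L1**) $|\Delta_0|_1\le M$, where $M\ge1$.

(**L2**) For an integer $w\ge1$ and some $0<\rho\le1$, we have $|(\Omega_1)_{W^c,j}|_2\ge\rho$ whenever $j\in W$ and $|W|\le w$.

The problem becomes linear once $A$ and $A^{-1}$ are treated as separate unknowns. For a matrix $\Gamma$ and diagonal matrices $U,V$, let
$$\Psi=R_1\Gamma R_2-R_1(I+U)+(I+V)R_2 .$$
Zhao et al. (2014) use the identity $\Sigma_1\Delta_0\Sigma_2=\Sigma_1-\Sigma_2$. It shows that $\Psi=0$ at
$$(\Gamma_0,U_0,V_0)=(\Delta_0A,\ A^{-1}-I,\ A-I).$$

Expand the five matrices $\Psi$, $R_1\Psi$, $R_2\Psi$, $\Psi R_1$ and $\Psi R_2$. Replace each adjacent product $R_gR_{g'}$ by a product of two independent estimates from Step 1, and each remaining $R_g$ by $\widehat R_g$. Put $\lambda_*=\lambda(1+\sqrt{p/n})$.

The program finds any $(\Gamma,U,V)$ such that all entries of the five estimated matrices are at most $C_3M\lambda_*$ in absolute value, and
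$$|\Gamma|_1+|U|_1+|V|_1\le C_2M,\qquad |U|_\infty,|V|_\infty\le\sqrt K.\tag{3.1}$$
It returns $\widehat\Delta^{\rm LP}=\Gamma(I+U)$. Its error is bounded entrywise.

**Theorem 3.1.** Assume (**A1**), (**A2**), (**L1**), (**L2**), $n\ge C_1\log p$ and $\lambda_*\le1$. For suitable $C_2,C_3$, with probability at least $1-p^{-1}$, the program is feasible and every solution satisfies
$$|\widehat\Delta^{\rm LP}-\Delta_0|_\infty\le C\,\frac M\rho\big(\lambda_*^{1/4}+w^{-1/2}\big).$$

Fix $M,\rho,\theta$ and $w\ge C(M/\rho\theta)^2$. Thresholding at $\theta/2$ then recovers the signs from $O(\sqrt{p\log p})$ observations per group, provided the nonzero entries have size at least $\theta$.

For $n_1=n_2$ and small $\rho,\theta$, this order cannot be improved. The models in the proof of Theorem 2.1(ii), with $d=p$ and $4s\ge w$, satisfy (**L1**) and (**L2**). We do not claim that the dependence on $M,\rho,\theta$ is optimal.

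## Part B: Proofs of Main Theorems

We begin with five lemmas. By (**A1**), $a_j^2\in[1/K,K]$ and the eigenvalues of $R_g$ lie in $[K^{-2},K^2]$.

**Lemma B.1.** If $T\subseteq W$ and $|W|\le 4s$, then (2.2) holds. Under (**A4**), for each $j\in T$ there is also a set $J\subseteq W^c$ with $|J|\le d$ and $|(b_{gj})_J|_2\ge K^{-3/2}\rho$ for $g=1,2$.

*Proof.* The matrices $\Omega_1$ and $\Omega_2$ agree outside $W\times W$. The Schur complement formula therefore gives
$$(\Sigma_{2,WW})^{-1}-(\Sigma_{1,WW})^{-1}=(\Delta_0)_{WW},$$
which is the first identity.

The regression of $Z_{W^c}$ on $Z_W$ has the same coefficient matrix $B=-(\Omega_{1,W^cW^c})^{-1}\Omega_{1,W^cW}$ in both groups. It also has the same residual standard deviations $\tau_l\le1$. After standardization, $(b_1)_{lj}=B_{lj}/\tau_l$ and $(b_2)_{lj}=a_jB_{lj}/\tau_l$. This is the second identity.

Finally, let $J$ be the support of $x=(\Omega_1)_{W^c,j}$. Then $|x|_2|B_{Jj}|_2\ge|x^\top B_{\cdot j}|\ge|x|_2^2/K$, and $|x|_2\ge\rho$. □

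The next proof splits off an isotropic Gaussian component, a device that Barber and Kolar (2018) use for sign vectors.

**Lemma B.2.** Let $G$ be a Gaussian vector of any dimension and mean, with covariance eigenvalues in $[K^{-2},K^2]$. Put $I_j=1\{G_j>0\}$, and let $x$ be the image of $I-EI$ under a linear map of norm at most one. For fixed $\alpha,Q$ and $t>0$, each of the bounds
$$|\alpha^\top x|\le C|\alpha|_2\sqrt t,\qquad |x^\top Qx-Ex^\top Qx|\le C(\|Q\|_F\sqrt t+\|Q\|t)$$
holds with probability at least $1-2e^{-t}$.

*Proof.* A vector $x$ has *convex concentration* if $P(|\varphi(x)-E\varphi(x)|>t)\le2e^{-t^2/C}$ for every convex 1-Lipschitz $\varphi$. For a centered vector, this property gives the first bound directly and the second by Theorem 2.3 of Adamczak (2015). It is preserved by translations and linear contractions, so it suffices to verify it for $I$.

Write $G=G'+\xi/K$, with $\xi$ standard normal and independent of the Gaussian vector $G'$. Given $G'$, the $I_j$ are independent Bernoulli variables with means $q_j=\Phi(KG'_j)$. Independent $[0,1]$-valued variables have convex concentration with an absolute constant (Talagrand, 1995). So, with $\psi(G')=E\{\varphi(I)\mid G'\}$, the variable $\varphi(I)-\psi(G')$ is conditionally sub-Gaussian with an absolute constant.

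We have $\partial\psi/\partial q_j=\operatorname{Cov}(\varphi(I),I_j\mid G')/\{q_j(1-q_j)\}$. Bessel's inequality gives
$$\sum_jq_j(1-q_j)(\partial\psi/\partial q_j)^2\le\operatorname{Var}(\varphi(I)\mid G')\le C .$$
Since $(\Phi')^2\le C\Phi(1-\Phi)$, the function $\psi$ is $C$-Lipschitz in $G'$. Gaussian concentration for $\psi(G')$ completes the proof. □

**Conventions.** In the upper bounds, $k=4s$, except in the proof of Theorem 3.1, where $k=1$. In both cases $k\lambda$ is as small as we wish once $C_1$ is large.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the chosen cuts all have $\pi_j\in[\eta/2,1-\eta/2]$, except with probability $1/(8p)$. We condition on such cuts. Let $\mathcal E$ be the event that all frequencies entering any $\widehat h$ are within $C\lambda$ of their means. Hoeffding's inequality gives $P(\mathcal E^c)\le1/(8p)$.

For $1\le q\le k$, write $\xi=O_q(x)$ if for each $t>0$ there is a constant $C_t$, depending only on $t,K,\eta$, such that
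$$P(\{|\xi|>C_tx\}\cap\mathcal E)\le p^{-tq}.$$
A maximum of $p^{Cq}$ such variables is again $O_q(x)$. In particular, we may maximize over a $1/4$-net of a unit sphere of dimension $O(q)$.

The event $\mathcal E$ is an intersection of events, each concerning one estimate from Step 1. So conditioning on some of these estimates does not affect bounds for the others.

**Lemma B.3.** Let $E=\widehat R-R$ for one estimate in group $g$.

(a) Let $Q$ be fixed, and suppose that each of its nonzero off-diagonal entries has its row or column in a given set of at most $k+1$ nodes. Then $\langle Q,E\rangle=O_q(\sqrt q\,\lambda\|Q\|_F)$ for $1\le q\le k$.

(b) Fix $W$ with $|W|\le k$, a unit vector $\alpha\in\mathbb R^W$, and a family $\mathcal J$ of subsets of $W^c$ of size at most $m'$. Then
$$\max_{J\in\mathcal J}|E_{JW}\alpha|_2=O_k\Big(\sqrt{(m'+\log|\mathcal J|)/n_g}+k\lambda\Big).$$

*Proof.* The diagonal of $E$ vanishes. Off the diagonal,
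$$E=\widehat h\circ(\widehat\gamma-\gamma)+\gamma\circ(\widehat h-h).\tag{B.1}$$
Lemma B.2 gives $\|\gamma\|\le C$. The true triples $(\pi_j,\pi_l,\pi_{jl})$ lie in a fixed compact subset of the domain of $h$. So on $\mathcal E$ we have $|\widehat h|_\infty\le C$. Moreover, $\widehat h_{jl}-h_{jl}$ is a linear combination of the three frequency errors, with bounded fixed coefficients, plus $O(\lambda^2)$.

(a) We may assume that $Q$ has zero diagonal. Given $\widehat h$, the first term of (B.1) contributes a centered average of the forms $y^\top(Q\circ\widehat h)y$. Apply Lemma B.2 to the whole batch stacked into one vector. The matrix of the form is block diagonal, with Frobenius norm at most $C\|Q\|_F/\sqrt n$ and spectral norm at most $C\|Q\|_F/n$. This gives the stated bound.

In the second term, the Taylor remainders contribute at most
$$C\lambda^2\sum_{j,l}|Q_{jl}\gamma_{jl}|\le C\sqrt k\,\lambda^2\|Q\|_F\le C\lambda\|Q\|_F .$$
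With $\bar I=I-EI$, we have
$$I_jI_l-\pi_{jl}=(\bar I_j\bar I_l-\gamma_{jl})+\pi_l\bar I_j+\pi_j\bar I_l .$$
So what remains is the average of a centered quadratic form and a linear form in $\bar I$. The quadratic form has coefficients of size at most $C|Q_{jl}|$. The $j$th linear coefficient has size at most $C\sum_l(|Q_{jl}|+|Q_{lj}|)|\gamma_{jl}|$. By Cauchy–Schwarz, the linear coefficients have Euclidean norm at most $C\|Q\|_F$. Lemma B.2 bounds both forms.

(b) On $\mathcal E$, the second term of (B.1) has Frobenius norm at most $C\sqrt k\lambda$ on the columns in $W$. Now condition on $\widehat h$, and let $n'\asymp n_g$ be the number of pairs. The first term contributes the vector with coordinates
$$\xi_l=\frac1{n'}\sum_i\{y_{il}z_{il}-E(y_{il}z_{il})\},\qquad z_{il}=\sum_{j\in W}\widehat h_{lj}\alpha_jy_{ij}\qquad(l\notin W).$$
Each $z_{il}$ has sub-Gaussian norm at most $C$. Bernstein's inequality gives $\max_l\sum_iz_{il}^2=O_k(n')$.

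Let $\mathcal F$ be generated by the latent coordinates in $W$ of this batch. The $z_{il}$ are $\mathcal F$-measurable. Put $B=R_{W^cW}P$, so that $\|B\|_F^2\le Ck$. If $Z_i,Z_i'$ are the standardized latent vectors of pair $i$, then
$$|E(y_{il}\mid\mathcal F)|\le C|B_{l\cdot}(Z_{iW}-Z'_{iW})|,$$
because $\sigma_l\ge1/K$. Hence $E(\xi_l\mid\mathcal F)$ is an average of independent centered variables with sub-exponential norm at most $C|B_{l\cdot}|_2$. It is therefore $O_k(\sqrt k\lambda|B_{l\cdot}|_2)$, uniformly in $l$. Summing squares gives $|E(\xi\mid\mathcal F)|_2=O_k(k\lambda)$.

Given $\mathcal F$, the other latent coordinates are Gaussian with covariance eigenvalues in $[K^{-2},K^2]$. For a unit vector $v$, the variable $v^\top\{\xi-E(\xi\mid\mathcal F)\}$ is a centered linear form in the $y_{il}$. Its coefficients have squared norm at most $\max_l\sum_iz_{il}^2/n'^2$. Apply Lemma B.2 conditionally, with a union bound over a $1/2$-net of size at most $5^{m'}$ for each $J\in\mathcal J$. □

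By part (a) with $q=k$ and a net argument, we may add to $\mathcal E$ the requirement that
$$\|E_{W'W'}\|\le C\sqrt k\,\lambda\quad\text{for every estimate and all }|W'|\le k+1,\tag{B.2}$$
while keeping $P(\mathcal E^c)\le1/(4p)$.

**Lemma B.4.** Fix $W$ with $|W|\le k$. For a fixed matrix $Q$ of the appropriate shape with at most $q\le k$ nonzero columns,
$$\langle Q,\widetilde P-P\rangle=O_q(\sqrt q\lambda\|Q\|_F),\qquad\langle Q,\widehat b-b\rangle=O_q(\sqrt q\lambda\|Q\|_F).$$
For each $j\in W$, the bound of Lemma B.3(b) also holds for $\max_{J\in\mathcal J}|(\widehat b-b)_{Jj}|_2$.

*Proof.* Write $\widetilde E=\widetilde R-R$ and $B=R_{W^cW}P$. For $l\notin W$, let $u_l$ equal $1$ at $l$, equal $-B_{l\cdot}^\top$ on $W$, and vanish elsewhere. Column $l$ of $(R_{W\cup l,W\cup l})^{-1}$ is $u_l/\sigma_l^2$. Expanding inverses under (B.2) gives
$$\widetilde P-P=-P\widetilde E_{WW}P+O(k\lambda^2),\qquad \widetilde\sigma_l^{-1}-\sigma_l^{-1}=-\frac{u_l^\top\widetilde Eu_l}{2\sigma_l^3}+O(k\lambda^2),$$
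with matrix remainders measured in spectral norm. Therefore
$$\widehat b-b=\widetilde DE_{W^cW}\widetilde P-DB\widetilde E_{WW}P-\operatorname{diag}\Big(\frac{u_l^\top\widetilde Eu_l}{2\sigma_l^3}\Big)B+O(k\lambda^2).\tag{B.3}$$
Since $Q$ has rank at most $q$, each remainder contributes at most $C\sqrt q\,k\lambda^2\|Q\|_F\le C\sqrt q\lambda\|Q\|_F$.

Lemma B.3(a) handles $P\widetilde E_{WW}P$ and the second term of (B.3). It handles the first term after conditioning on $\widetilde R$.

The third term contributes $\langle\sum_l\alpha_lu_lu_l^\top,\widetilde E\rangle$, where $\alpha_l=-\langle Q_{l\cdot},B_{l\cdot}\rangle/(2\sigma_l^3)$ and $|\alpha|_2\le C\|Q\|_F$. The matrix with columns $u_l$ has bounded spectral norm, so $\|\sum_l\alpha_lu_lu_l^\top\|_F\le C\|Q\|_F$. This sum is diagonal on $W^c\times W^c$, so Lemma B.3(a) applies again.

For the last assertion, the terms of (B.3) after the first have spectral norm at most $C\sqrt k\lambda$. For the first term, condition on $\widetilde R$ and use Lemma B.3(b) with $\alpha$ proportional to $\widetilde P_{\cdot j}$. □

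**Lemma B.5.** Under the hypotheses of the first part of Theorem 2.3,
$$\lambda/\kappa\le3c_0^{-1}\sqrt{\log p/(C_1L)}.\tag{B.4}$$
Moreover, on $\mathcal E$ and outside an event of probability $1/(4p)$, we have $\langle v_j,b_{1j}\rangle\ge2\kappa$ for all $W\supseteq T$ with $|W|\le k$ and all $j\in T$.

*Proof.* Put $x=pL/(dn\rho^2)$. If $x\le1$, then $m=p$ and $N\rho^2\ge C_1dx/2$. If $x>1$, then $d\le m\le2dn\rho^2/L$ and $p/m\le x$, so that
$$N\rho^2\ge\tfrac12C_1d\log(ep/m).\tag{B.5}$$
In both cases $m/N\le4n\rho^4/(C_1L)$. Together with $n\rho^2\ge C_1L$, this proves (B.4).

There are at most $p^{Ck}$ pairs $(W,j)$, so the $O_k$ bounds below hold for all of them at once. Let $z$ be column $j$ of $b$ in the larger group. Put $e'=\widehat b'_j-z$ and $e''=\widehat b''_j-z$, and take $J$ from Lemma B.1.

We first show that $|z_S|_2\ge c\rho$. This is clear if $S=W^c$. Otherwise $|S|=m<p$, so (B.5) holds. Every entry of $\widehat b'_j$ outside $S$ has size at most $|(\widehat b'_j)_S|_2/\sqrt m$. Hence
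$$|z_J|_2\le|z_S|_2+|z_{J\setminus S}|_2\le2|z_S|_2+\sqrt{d/m}\,|e'_S|_2+|e'_J|_2 .$$
Apply Lemma B.4 to the family of all $m$-sets and to the family $\{J\}$. The last two terms are then at most $C\{\sqrt{d\log(ep/m)/N}+k\lambda\}\le C\rho/\sqrt{C_1}$. The claim follows from Lemma B.1.

The error $e''$ is independent of $S$. Lemma B.4 therefore gives
$$|\langle z_S,e''_S\rangle|\le C\sqrt k\lambda|z_S|_2\le\tfrac12|z_S|_2^2,\qquad |e''_S|_2\le C(\sqrt{m/N}+\rho).$$
It follows that
$$\langle v_j,z\rangle\ge\frac{|z_S|_2^2/2}{|z_S|_2+C(\sqrt{m/N}+\rho)}\ge\frac{c\rho^2}{\rho+\sqrt{m/N}} .$$
Finally, $z$ is $b_{1j}$ or $a_jb_{1j}$. So a small $c_0$, chosen independently of $C_1$, gives the result. □

### Proof of Theorem 2.3

Work on the event of Lemma B.5. Fix $W\supseteq T$ with $|W|\le k$. Fix also a set $\mathcal A$ of at most $q\le2s$ positions within $W$. Put
$$e_j=|\langle v_j,\widehat b_{1j}-b_{1j}\rangle|+|\langle v_j,\widehat b_{2j}-b_{2j}\rangle| .$$
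There are three kinds of nodes $j\in W$.

- If $j$ is trusted, then (2.2) gives $|\widehat a_j-a_j|\le Ce_j/\kappa$.
- If $j\in T$ is not trusted, then $e_j\ge\kappa$ by Lemma B.5. Setting row $j$ to zero costs $|(\Delta_0)_{j\cdot}|_2\le K\le Ke_j/\kappa$.
- If $j\notin T$ is not trusted, setting row $j$ to zero is correct.

At a position with two trusted endpoints, the error is at most
$$C\sum_g|(\widetilde P_g-P_g)_{jl}|+C|(P_2)_{jl}|\,(|\widehat a_j-a_j|+|\widehat a_l-a_l|).$$
The rows of $P_2$ have bounded Euclidean norm. Summing squares therefore gives
$$|(\widehat\Delta^W-\Delta_0)_{\mathcal A}|_2\le C\sum_g|(\widetilde P_g-P_g)_{\mathcal A}|_2+\frac C\kappa\Big(\sum_{j\in W(\mathcal A)}e_j^2\Big)^{1/2}.$$

We bound these norms by Lemma B.4 and nets. For the first term, use unit matrices supported on $\mathcal A$. For the second, condition on the $v_j$, which are independent of $\widehat b_1$ and $\widehat b_2$. Then use the matrices with columns $\alpha_jv_j$, where $\alpha$ is a unit vector indexed by $W(\mathcal A)$. We obtain
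$$|(\widehat\Delta^W-\Delta_0)_{\mathcal A}|_2=O_{2q}(\sqrt q\,\lambda/\kappa).\tag{B.6}$$

We use (B.6) three times.

1. Take $\mathcal A=\mathcal S\triangle\mathcal S_0$ and $q=|\mathcal A|$. At most $p^{2q}$ candidates have a given value of $q$.
2. Take $\mathcal A=\mathcal S\cup\mathcal S_0$ and $q=2s$, for all candidates.
3. Take $W=T$ and $q=1$, with $\mathcal A$ any single position of $\mathcal S_0$.

A union bound and (B.4), with $C_1$ large, give the three conclusions with total failure probability at most $1/p$.

For Gaussian observations, $|\widehat a_j-a_j|$ is at most $C$ times the sum of the two relative errors in the sample variances. The Gaussian Hanson–Wright inequality, applied to diagonal matrices over a net, gives $|(\widehat a-a)_{W(\mathcal A)}|_2=O_{2q}(\sqrt q\lambda)$. Thus (B.6) holds with $\kappa=1$, and Lemma B.5 is not needed. □

### Proof of Theorem 2.1(i)

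Here $\zeta=\theta/4$. Take a candidate $\mathcal S\ne\mathcal S_0$. Put $q=|\mathcal S\triangle\mathcal S_0|$ and $\xi=\widehat\Delta^W-\Delta_0$.

On $\mathcal S_0\setminus\mathcal S$ we have $(\widehat\Delta^W_e)^2\ge\theta^2/2-\xi_e^2$. On $\mathcal S\setminus\mathcal S_0$ we have $(\widehat\Delta^W_e)^2=\xi_e^2$. By Theorem 2.3, the score of $\mathcal S_0$ exceeds that of $\mathcal S$ by at least $q\theta^2/4-q\zeta^2>0$. So $\widehat{\mathcal S}=\mathcal S_0$, and the entrywise bound in Theorem 2.3 gives the signs. □

### Proof of Theorem 2.2(i)

By Theorem 2.3, the criterion at $(\mathcal S_0,\Delta_0)$ is at most $\zeta\sqrt s=\varepsilon/4$. The same therefore holds at the minimizer $(\mathcal S,\widehat\Delta)$. On $\mathcal S\cup\mathcal S_0$, both $\widehat\Delta$ and $\Delta_0$ are within $\varepsilon/4$ of $\widehat\Delta^{W(\mathcal S\cup\mathcal S_0)}$. Both vanish at all other positions. Hence $\|\widehat\Delta-\Delta_0\|_F\le\sqrt2\,\varepsilon/2$. □

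### Proof of Theorems 2.1(ii) and 2.2(ii)

We hide the change of Example 1.1 among many hubs with random neighborhoods. Fix a small $r_0>0$ depending on $K$. Then choose $c_1$ small, and finally $C_1$ large.

For Theorem 2.1, put $r=1$ and $u=2\theta/r_0$. For Theorem 2.2, put $r=\lfloor s/2\rfloor$ and $u=4\varepsilon/(r_0\sqrt r)$. In both cases $u\le1$ and
$$L\ge r\log p,\qquad ru^2L\le Cr\log p.\tag{B.7}$$

*The models.* Let
$$p_0=\lfloor p^{2/5}/2\rfloor,\qquad d'=\lfloor d/8\rfloor,\qquad \nu=\lfloor p/(4d')\rfloor,\qquad \beta^2=2\rho^2/d' .$$
Then $d'\ge8s$ and $p/8\le d'\nu\le p/4$. The variables form three layers,
$$H,\qquad Y=BH+e,\qquad Y'=FY+e',$$
with independent standard normal noise.

The hub layer $H$ consists of $p_0$ independent pairs of standard normal variables, each pair having correlation $r_0$.

The layer $Y$ consists of $d'$ blocks of $\nu$ nodes. Independently in each block, each hub picks one node uniformly and gives it loading $\pm\beta$ with a uniform sign. This defines the random matrix $B$.

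The layer $Y'$ holds the remaining nodes and serves only to make (**A4**) true everywhere. Divide $Y$ and $Y'$ into equally many cells, with sizes between $8s$ and $Cs$. Let $F$ be block diagonal with respect to these cells. Each block is $\rho/(2\sqrt s)$ times a submatrix of a Hadamard matrix of order at most $Cs$. Thus $F$ is fixed and $\|F\|\le C\rho$.

For a set $\omega$ of $r$ pairs, modify the smaller group as follows. Multiply the first hub of each pair in $\omega$ by $a=1+u$ before generating $Y$. The matrices $B$ and $F$ are common to both groups. Finally, rescale both groups by the standard deviations in group 1, all of which are at least one.

Only the precision matrix of $H$ in this factorization differs between the groups. So $\Delta_0$ has one nonzero diagonal position and one nonzero off-diagonal position for each pair in $\omega$, and no others. Their sizes lie between $r_0u/2$ and $Cu$.

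*The conditions.* We show that, with probability at least $3/4$ over $B$, all these models satisfy (**A1**), and satisfy (**A4**) at every node.

The columns of $B$ have squared norm $2\rho^2$, and
$$E\|B^\top B/(2\rho^2)-I\|_F^2\le(2p_0)^2/(d'\nu)\le8p^{-1/5}.$$
So $\|B\|\le2\rho$ with probability tending to one. Both covariance matrices are then within $C(r_0+u+\rho)$ of the identity in spectral norm, which gives (**A1**).

Each hub has $d'\ge8s$ edges of weight at least $\beta$. Each other node has at least $8s$ edges of weight at least $\rho/(2\sqrt s)$. Removing any $4s$ nodes thus leaves Euclidean norm at least $\rho$.

It remains to bound degrees. If $d'\ge p^{2/5}$, all degrees are at most $2d'+Cs\le d$. Otherwise, fix a hub and count the times that another hub picks the same node as it does. This count is binomial with parameters $(2p_0-1)d'$ and $1/\nu$. It reaches $d'$ with probability at most $(8ep^{-1/5})^{d'}$. Since $d'\ge16$, a union bound shows that no count reaches $d'$, with probability tending to one. All degrees are then again at most $2d'+Cs$.

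*The observations.* Give the statistician $(\bar H,Y,Y')$, where $\bar H$ is $H$ before multiplication by $a$. Each coordinate is a positive multiple of its latent variable. Any coordinate required to be binary can be replaced by its sign, which only loses information. Condition (**A2**) holds in either case.

Let $\mathbb P_\omega$ be the law of both samples, averaged over $B$. Let $\mathbb P_\emptyset$ be the law with no change. We claim that
$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_\emptyset)\le Cc_1ru^2L+Cru^2.\tag{B.8}$$

The conditional law of $Y'$ given $Y$ is fixed, so we drop $Y'$. Reveal all columns of $B$ except the $r$ columns belonging to the rescaled hubs. Condition on the revealed columns and on $\bar H$, whose joint law is the same under both hypotheses. It suffices to bound the expected conditional divergence.

Let $G_-$ and $G_+$ hold the values of $\bar H$ at these $r$ hubs in the smaller and the larger group. They are standard Gaussian matrices of sizes $n\times r$ and $N\times r$. By convexity, the conditional divergence is at most
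$$u^2\rho^2\|G_-\|_F^2.\tag{B.9}$$
Its mean is $ru^2n\rho^2$, which proves (B.8) when $n\rho^2<c_1L$.

Otherwise $n\ge r$ by (B.7). The hypothesis then gives $N\rho^2<c_1d\log(1+x)$, where $x=pL/(dn\rho^2)$. The event
$$\|G_-\|\le3\sqrt n,\qquad\|G_+\|\le3\sqrt N$$
fails with probability at most $2e^{-n/2}$. By (B.9) and Cauchy–Schwarz, its complement contributes at most $Cru^2$.

On this event, subtract the contribution of the revealed columns. A node of $Y$ with unknown loadings $z\in\mathbb R^r$ then yields $G_+z$ and $aG_-z$, each with standard normal noise. These observations can be simulated from $3\sqrt N z$ and $3a\sqrt n z$, each with standard normal noise. To do so, apply the contractions $G_+/(3\sqrt N)$ and $G_-/(3\sqrt n)$ and add the missing noise.

By data processing, the conditional divergence is at most $rd'\,\mathrm{KL}(\mathbb Q_a\|\mathbb Q_1)$. Here $\mathbb Q_a$ is the law of $\nu$ independent standard normal vectors in $\mathbb R^2$, one of which, chosen uniformly, is shifted by $\pm(\mu_+,a\mu_-)$. The parameters are $\mu_+=3\beta\sqrt N$ and $\mu_-=3\beta\sqrt n$.

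The density of $\mathbb Q_a$ relative to the standard normal law is $\nu^{-1}\sum_i\ell_a(\xi_i)$, where
$$\ell_a(\xi)=e^{-(\mu_+^2+a^2\mu_-^2)/2}\cosh(\mu_+\xi^{(1)}+a\mu_-\xi^{(2)}).$$
We have $\ell_1\ge e^{-\mu_+^2}$. Under the standard normal law, $E\ell_a=1$ and $E\ell_a\ell_{a'}=\cosh(\mu_+^2+aa'\mu_-^2)$. On $[1,2]^2$, the mixed derivative of the last expression in $(a,a')$ is at most $9\mu_-^2\mu_+^2e^{5\mu_+^2}$. Bounding KL by the chi-squared divergence gives
$$\mathrm{KL}(\mathbb Q_a\|\mathbb Q_1)\le\frac{e^{\mu_+^2}}\nu E(\ell_a-\ell_1)^2\le\frac{9u^2\mu_-^2}{\nu}\big(e^{7\mu_+^2}-1\big).$$

Now $7\mu_+^2\le Cc_1\log(1+x)$ with $Cc_1\le1$, so $e^{7\mu_+^2}-1\le Cc_1x$. Also $d'\mu_-^2=18n\rho^2$ and $1/\nu\le d/p$. Therefore
$$rd'\,\mathrm{KL}(\mathbb Q_a\|\mathbb Q_1)\le Cc_1ru^2\,n\rho^2\,\frac dp\,x=Cc_1ru^2L .$$
This proves (B.8).

*Conclusion.* Take a maximal family of $r$-sets $\omega$ whose pairwise intersections have size at most $r/2$. A random $r$-set meets a fixed one in more than $r/2$ elements with probability at most $(4r/p_0)^{r/2}$. So the family has at least $(p_0/4r)^{r/2}\ge p^{r/40}$ members.

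Draw $\omega$ uniformly from this family. By (B.7), (B.8) and Fano's inequality, every estimator of $\omega$ errs with probability at least $3/4$. Discarding the exceptional matrices $B$ leaves an admissible model with error probability at least $1/2$.

Distinct members of the family have distinct off-diagonal supports, which proves Theorem 2.1(ii). In the setting of Theorem 2.2, their matrices $\Delta_0$ do not depend on $B$ and are at least $\sqrt{2r}\,r_0u/2>2\varepsilon$ apart. This proves Theorem 2.2(ii). □

### Proof of Theorem 3.1

Use Lemma B.3 with $k=1$. For two independent estimates with errors $E$ and $E'$, part (a) bounds the entries of $E$ and $R_gE$ by $C\lambda$. Part (b) bounds the column norms of $E'$ by $C(\sqrt{p/n}+\lambda)$. Conditioning on $E'$ and using (a) again gives $|E'E|_\infty\le C\lambda_*$.

So, with probability at least $1-1/p$, every $R_g$ and $R_gR_{g'}$ is estimated with entrywise error at most $C\lambda_*$. The five matrices are then estimated with entrywise error at most $CM\lambda_*$, uniformly over (3.1).

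The true triple satisfies (3.1), because
$$\sum_j|a_j^2-1|=\sum_j|(\Sigma_1\Delta_0\Sigma_2)_{jj}|\le K^2M .$$
It is therefore feasible. At any feasible triple, the five population matrices have entries of size at most $CM\lambda_*$.

Column $j$ of $\Psi$ has the form $R_1x+R_2x'+z$, with $|x|_1+|x'|_1+|z|_1\le CM$. Taking its inner product with itself gives $|\Psi_{\cdot j}|_2^2\le CM^2\lambda_*$. The same argument applies to rows.

Let $(\Gamma',U',V')$ be the feasible triple minus the true one, and put
$$\Xi=R_1^{-1}\Psi R_2^{-1}=\Gamma'-U'R_2^{-1}+\Omega_1V'.\tag{B.10}$$
The row and column bounds, together with (3.1), give
$$c\|\Xi\|_F^2\le\langle\Xi,R_1\Xi R_2\rangle=\langle\Xi,\Psi\rangle\le CM^2\sqrt{\lambda_*}.$$

Column $j$ of (B.10) reads $V'_{jj}(\Omega_1)_{\cdot j}=\Xi_{\cdot j}+z$, with $|z|_1\le CM$. Let $W$ consist of $j$ and the indices of the $w-1$ entries of $z$ that are largest in absolute value. Then $|z_{W^c}|_2\le CM/\sqrt w$. By (**L2**),
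$$\rho|V'_{jj}|\le CM(\lambda_*^{1/4}+w^{-1/2}).$$

Row $j$ gives the same bound for $U'_{jj}$. Here we use $(R_2^{-1})_{jl}=a_ja_l(\Omega_1+\Delta_0)_{jl}$ and absorb the $\Delta_0$ term into $z$, which is possible because $|U'_{jj}|\le C$.

Equation (B.10) now bounds $|\Gamma'|_\infty$ by the same order. The theorem follows from $\widehat\Delta^{\rm LP}-\Delta_0=\Gamma'(I+U)+\Gamma_0U'$. □

### Proof of Proposition 1.2

Two changes $\Delta,\Delta'$ give the same $R_2$ exactly when $\Omega_1+\Delta'=D(\Omega_1+\Delta)D$ for a positive diagonal matrix $D$.

Suppose that all degrees are at least $2s$ and that $J=\{j:D_{jj}\neq1\}$ is nonempty. Fix $j\in J$. Consider the diagonal positions in $J$ and the edges from $j$ to $J^c$. There are at least $|J|+2s-(|J|-1)=2s+1$ of them. At each one, $\Delta$ or $\Delta'$ must be nonzero, which is impossible. Hence $D=I$.

Conversely, suppose that node $j$ has fewer than $2s$ neighbors. Let $D$ differ slightly from $I$, at $j$ only. Then $D\Omega_1D-\Omega_1$ is nonzero and has at most $2s$ nonzero positions. Write it as $G+G'$, where $G$ and $G'$ are symmetric with disjoint supports of at most $s$ positions each. The distinct changes $\Delta'=G$ and $\Delta=-D^{-1}G'D^{-1}$ preserve positive definiteness and give the same $R_2$. □
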